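# Global Adaptive Blind Separation of Multiple Dependent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive blind separation of $n$ dependent sources whose joint law is invariant under sign changes. For two sources with a smooth pdf, Moustakides, Salib and Basioti showed that an algorithm matched to the pdf has a locally stable separating point unless the pdf is elliptical. We extend this characterization to any $n$, without smoothness or moment conditions, and show that a single algorithm serves all separable laws. Our main result is global. For any identifiable class of laws with no mass on hyperplanes, and any prior on the law and the mixing matrix, there is an algorithm of the same form that converges to an exact separator with probability arbitrarily close to one. If the class is not identifiable, no on-line or off-line method can do this. Examples show that the local and global notions of separability differ.

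## I. Introduction and Background

In blind source separation (BSS), signals must be reconstructed when only mixtures of them can be measured. We treat $n\ge2$ sources and the instantaneous model

$$X_t=AS_t,\tag{1}$$

where $A$ is an unknown invertible matrix. The vectors $S_t\in\mathbb R^n$ are i.i.d. in time with law $P$, and their components may be dependent. The equivariant algorithms of [2] process the samples through

$$\hat S_t=B_{t-1}X_t,\qquad B_t=B_{t-1}-\mu_tH(\hat S_t)B_{t-1},\qquad B_0=I,\tag{2}$$

where $H$ is a fixed matrix function and $\mu_t>0$ is the step size. The product $C_t=B_tA$ satisfies

$$C_t=C_{t-1}-\mu_tH(C_{t-1}S_t)C_{t-1},\qquad C_0=A.\tag{3}$$

Separation means that $C_t$ tends to a *non-mixing* matrix, that is, one with exactly one nonzero entry in each row and column.

We write $CP$ for the law of $CS$. The letter $D$ always denotes a diagonal matrix with entries $\pm1$. We call $P$ *sign-symmetric* if $DP=P$ for all $D$. The matching symmetry for the algorithm is

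$$H(Dz)=DH(z)D\quad\text{for all }D.\tag{4}$$

The closest earlier result is the following.

**Theorem 1** (Moustakides, Salib and Basioti). *Let $n=2$, and let $P$ have a sign-symmetric differentiable pdf $f$ satisfying the regularity conditions of [1]. No $H$ obeying (4) has a stable non-mixing equilibrium if and only if $f=\omega(K_1s_1^2+K_2s_2^2)$ for some function $\omega$ and constants $K_1,K_2>0$.*

*Proof.* See [1, Theorem 2]. ∎

The stabilizing $H$ in that proof is built from $f$, which a blind method does not know. The conclusion is also local, whereas (3) starts at the unknown matrix $A$. Finally, as its authors note, the theorem concerns the family (2) and does not compare it with other methods.

## II. Proposed Algorithmic Scheme

We strengthen Theorem 1 in two ways.

- We characterize the locally non-separable sources for every $n$, including discrete and heavy-tailed laws. One function $H$, independent of $P$, handles all the remaining laws (Theorem 2).
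- We characterize the classes of sources that (2) separates globally, with high probability and without knowing which law is in force. They are exactly the classes that any method can separate (Theorem 3).

For independent sources, local stability is analyzed in [2], [3] and recently in [4], and a globally convergent deflation method based on kurtosis is given in [5]. For dependent sources, [6] studies local stability under variance dependencies. Two scatter matrices recover the sources when their generalized kurtoses are distinct [7]. Identifiability under genericity conditions on a moment or cumulant tensor is proved in [8], [9], and [10] relates local identifiability to symmetry groups. We know of no earlier result that derives global convergence of (2) from identifiability alone.

We now describe the functions we use. Let $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$, let $|\cdot|$ be the Euclidean or Frobenius norm, and put

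$$N_H(z)=|H(z)|+|z|\,|\nabla H(z)|.$$

We call $H$ *admissible* if it is smooth on $\mathbb R^n_*$, $N_H$ is bounded, and the sign average $2^{-n}\sum_DH(Dz)$ is diagonal. We set $H(0)=0$. The condition on the sign average follows from (4). It makes $\mathsf E[H(CS)]$ diagonal for every non-mixing $C$ and every sign-symmetric $P$.

A *module* is an admissible function $M=bI+W$, with $b$ scalar and $W$ skew-symmetric, such that

$$\sum_{k\in\mathbb Z}\ \sup_{k\le\log|z|\le k+1}N_M(z)<\infty.\tag{5}$$

Given a list of modules $M_1,\dots,M_N$ and a large integer $L$, we use

$$H_L(z)=H_0(z)-\sum_{j=1}^NM_j(e^{-jL}z),\qquad H_0(z)=n\frac{zz^\intercal}{|z|^2}-2I.\tag{6}$$

The term $H_0$ whitens the output and makes its overall gain grow. Since the gain is irrelevant to separation, we can use it as a clock: module $j$ acts when the gain is near $e^{jL}$. The first modules will rotate the output toward the sources. The later ones will stop the clock at a stable separating point.

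Several tools are borrowed. The whitening term is Tyler's [11]. A growing parameter that runs through a list of controllers appears in [12]. Polynomial approximation is a standard way of steering a family of systems at once [13]. Our stopping modules use kernel embeddings of laws [14], together with the familiar fact that a ball in Hilbert space has slices of small diameter.

## III. Limits and Stability

### A. Limit in the Mean

For small steps, (3) is described by its mean field

$$\dot C=-\mathsf E[H(CS)]\,C.\tag{7}$$

As in [1], an equilibrium is *stable* if all eigenvalues of the linearization have negative real part. We say that $H$ *solves* $(P,A)$ if the solution of (7) starting at $A$ converges to a stable non-mixing equilibrium.

Write $H_k\to H$ if the $N_{H_k}$ are uniformly bounded and $N_{H_k-H}\to0$ locally uniformly on $\mathbb R^n_*$. By dominated convergence, the mean fields then converge in $C^1$ on compact subsets of $GL(n)$. The same holds if $H$ is a fixed admissible function and $P_k\to P$ weakly, with $P(\{0\})=0$. Classes of laws always carry the weak topology.

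**Lemma 1.** *Let $H_k,H$ be admissible and $P_k,P$ sign-symmetric, and suppose the mean fields converge in $C^1$ on compact sets. Every stable non-mixing equilibrium $C_*$ of the limit field has a neighborhood that, for all large $k$, is attracted to a stable non-mixing equilibrium of the $k$th field. Hence, if $H$ solves $(P,A)$ and $A_k\to A$, then $H_k$ solves $(P_k,A_k)$ for large $k$.*

*Proof.* Choose an inner product in which the linearization at $C_*$ is negative definite. On a small ball around $C_*$, the $k$th field is strictly contracting and points inward at the boundary, for all large $k$. The ball is therefore attracted to one stable equilibrium. By admissibility, the trajectory starting at $C_*$ keeps the form $\Delta C_*$ with $\Delta$ diagonal, so its limit is non-mixing. The last claim follows from continuous dependence over a finite time interval. ∎

The next lemma transfers conclusions about (7) to the actual recursion.

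**Lemma 2.** *Suppose an admissible $H$ solves $(P,A)$, with limit $C_*$, and let $\mu_t=\mu/t$. The probability that $C_t\to C_*$ tends to one as $\mu\to0$.*

*Proof.* The argument is standard and is included in the Appendix. ∎

### B. Global Behavior

Call $P$ *diffuse* if every hyperplane through the origin has probability zero. Every law with a pdf is diffuse. Define

$$T(C)=I-n\,\mathsf E[uu^\intercal],\qquad u=CS/|CS|,$$

and call $C^\intercal C/|\det C|^{2/n}$ the *shape* of $C$.

**Lemma 3.** *Let $P$ be sign-symmetric and diffuse. There is a positive diagonal matrix $\Delta_P$ of determinant one, continuous in $P$, such that the zeros of $T$ are the matrices $e^\sigma Q\Delta_P$ with $\sigma\in\mathbb R$ and $Q\in O(n)$. Every solution of $\dot C=T(C)C$ converges to such a zero. Its shape obeys an autonomous equation with stable equilibrium $\Delta_P^2$.*

*Proof.* See the Appendix. ∎

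Replacing $(P,A)$ by $(\Delta_PP,A\Delta_P^{-1})$ changes neither the observations nor the meaning of separation. We may thus assume $\Delta_P=I$, and we then call $P$ *normalized*. In that case the solution of $\dot C=T(C)C$ starting at $A$ tends to $|\det A|^{1/n}Q_0(A)$ for an orthogonal matrix $Q_0(A)$. Since $T(e^\sigma OC)=OT(C)O^\intercal$ for $O\in O(n)$,

$$Q_0(OA)=OQ_0(A).\tag{8}$$

Consider now one module, so that $H=H_0-M$. The set of matrices $C=e^\sigma Q$ is invariant under (7), and on it

$$\dot\sigma=1+\bar b(\sigma,Q),\qquad \dot Q=\bar W(\sigma,Q)\,Q,\tag{9}$$

where $\bar b=\mathsf E[b(e^\sigma QS)]$ and $\bar W=\mathsf E[W(e^\sigma QS)]$. Modules do not affect the equation for the shape. The linearization of (7) at an equilibrium of (9) is therefore block triangular, and a stable equilibrium of (9) is stable for (7).

For a compact set $\mathcal C\subset GL(n)$, condition (5) gives a bounded integrable function $a$, vanishing at $\pm\infty$, such that $N_M(e^\sigma Cs)\le a(\sigma+\log|s|)$ for $C\in\mathcal C$. Thus

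$$\sup_{C\in\mathcal C}\mathsf E[N_M(e^\sigma CS)]\le\rho(\sigma):=\mathsf E[a(\sigma+\log|S|)].\tag{10}$$

The function $\rho$ vanishes at $\pm\infty$, and $\sup\rho\le\sup a$ and $\int\rho=\int a$ for every $P$.

For large $|\sigma|$, (9) can be written as $dQ/d\sigma=\bar WQ/(1+\bar b)$. The right side has size and Lipschitz constant $O(\rho(\sigma))$. Hence each $Q^-\in O(n)$ determines, up to a time shift, a unique *incoming solution* with $\sigma\to-\infty$ and $Q\to Q^-$ as $t\to-\infty$. We single out two outcomes.

- The module *passes* $Q^-$ to $Q^+$ if $\sigma\to+\infty$ and $Q\to Q^+$ along this solution.
- The module *captures* $Q^-$ if this solution converges to a stable non-mixing equilibrium.

A list passes a matrix by applying its modules in order. It captures the matrix if some module captures the output of its predecessors. By Gronwall's inequality and (10), both outcomes are open conditions on $Q^-$, and $Q^+$ is continuous in $Q^-$.

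**Lemma 4.** *Let $P$ be normalized. If the list $M_1,\dots,M_N$ captures $Q_0(A)$, then $H_L$ solves $(P,A)$ for all large $L$.*

*Proof.* See the Appendix. ∎

## IV. Non-Separable Sources

We begin with the local question. Call $(s_i,s_j)$ an *elliptical pair* if, for some $K_1,K_2>0$, the law of the whole vector $S$ is unchanged when $(\sqrt{K_1}s_i,\sqrt{K_2}s_j)$ is rotated by any angle and the other sources are kept fixed. For a pdf, this says that $s_i$ and $s_j$ enter only through $K_1s_i^2+K_2s_j^2$.

**Theorem 2.** *For each $n$ there is a bounded smooth function $H_*$, obeying (4), such that the following are equivalent for every sign-symmetric $P$ with no identically zero source.*

1. *Some $H$ has a stable non-mixing equilibrium.*
2. *$H_*$ has a stable non-mixing equilibrium.*
3. *There is no elliptical pair.*

*Proof.* See the Appendix. ∎

For the global question, suppose we know only that $P$ belongs to a class $\mathcal P$.

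**Definition.** *The class $\mathcal P$ is identifiable if $CP=P'$, with $P,P'\in\mathcal P$ and $C$ invertible, forces $C$ to be non-mixing. A prior is a probability distribution of $(P,A)$ on $\mathcal P\times GL(n)$ under which $A$ has a density conditionally on $P$.*

**Theorem 3.** *Let $\mathcal P$ be a Borel class of sign-symmetric diffuse laws on $\mathbb R^n$. The following are equivalent.*

*(a) $\mathcal P$ is identifiable.*

*(b) For every prior and every $\epsilon>0$, some admissible $H\in C_c^\infty(\mathbb R^n_*)$ solves $(P,A)$ with prior probability greater than $1-\epsilon$. For this $H$, with $\mu_t=\mu/t$ and any sufficiently small $\mu$, the iterates (3) converge to a non-mixing matrix with probability greater than $1-\epsilon$, over the prior and the samples.*

*(c) For every prior, some measurable function $B$ of the entire observation sequence makes $BA$ non-mixing with probability greater than $1/2$.*

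*Proof.* The main task is to construct the steering and stopping modules. This is done in the Appendix. ∎

Thus a recursion whose only memory is $B_t$ separates every class that an unrestricted off-line method can separate. We next identify the laws that cause ambiguity when nothing beyond sign symmetry is assumed. A *mirror* of $P$ is a matrix $R$ with $RP=P$ and $R^2=I$ whose fixed vectors form a hyperplane. The $n$ single sign changes $D_1,\dots,D_n$ are always mirrors.

**Corollary 1.** *Statement (b) holds for the class of all sign-symmetric diffuse laws with no mirror other than $D_1,\dots,D_n$. For every other sign-symmetric $P$, there is a mixing matrix $C$ such that $CP$ is again sign-symmetric.*

*Proof.* Having an extra mirror is an $F_\sigma$ condition, so the class is Borel. If $CP=P'$ within the class, each $C^{-1}D_iC$ is a mirror of $P$ and so equals some $D_j$. Hence $C$ permutes the coordinate axes, and the class is identifiable.

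Now let $R$ be an extra mirror of $P$. If $R$ is mixing, take $C=R$. Otherwise $R$ maps one pair $(s_i,s_j)$ to $(\lambda s_j,s_i/\lambda)$ and fixes the other sources. Replace this pair by $(s_i+\lambda s_j,\,s_i-\lambda s_j)$. The symmetries $D_iD_jR$ and $R$ change the signs of the two new coordinates separately. ∎

Statement (b) also holds for independent symmetric diffuse sources with at most one Gaussian, since this class is identifiable [4], [15]. For compact classes, the prior on $P$ can be removed.

**Corollary 2.** *Let the class in Theorem 3 be compact and identifiable. Fix a density for $A$ and $\epsilon>0$. One can draw $H$ at random from a finite set so that, for every $P\in\mathcal P$, it solves $(P,A)$ with probability at least $1-\epsilon$.*

*Proof.* Let $p_H(P)$ be the probability over $A$ that $H$ solves $(P,A)$. It is lower semicontinuous in $P$ by Lemma 1 and Fatou's lemma. Average it over a distribution on $\mathcal P$ and a finitely supported distribution on admissible $H$. The result is affine in both distributions and lower semicontinuous in the first, which ranges over a compact convex set. Under these conditions the minimum over the first and the supremum over the second commute [16]. By Theorem 3 the common value is one. ∎

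**Remark.** Theorem 3 is an existence result and gives no bound on the convergence time or the final gain. Its $H$ depends on the prior and on $\epsilon$, but not on the realized $P$ or $A$. Unlike $H_*$, it need not satisfy (4). We do not claim that $\epsilon=0$ is attainable.

## V. Examples

Let $\varphi$ denote the standard Gaussian pdf, and let $(r,\theta)$ be polar coordinates in the plane.

*Pairs do not decide separability.* For $n=3$, take $f=\varphi\,[1+v(s_1)v(s_2)v(s_3)]$ with $v(x)=(\cos x-e^{-1/2})/2$. Any two of the sources are independent standard Gaussians. An elliptical pair would therefore require $v(s_1)v(s_2)$ to be radial. It is not, because it vanishes on a line without vanishing outside a disc. By Theorem 2, the three sources are locally separable.

*Local separability is not enough.* The pdf $\varphi\,[1+\frac12\cos6\theta]$ is not elliptical, so it is separable in the sense of Theorem 1. It is also invariant under rotation by $60^\circ$. By Theorem 3, no method separates it reliably, even when the pdf is known.

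*Whitening plus rotation is not enough.* The pdf $\varphi\,[1+\frac13\cos6\theta+\frac13\cos10\theta]$ has identity covariance, and its only linear symmetries are the sign changes. Corollary 1 therefore applies. Its moments up to order five are Gaussian, and all its radially weighted covariance matrices are scalar.

For this pdf, consider any rule $H=zz^\intercal-I+W$ with $W$ skew-symmetric and obeying (4). This includes the classical rule of [2] with odd nonlinearities. On rotations by an angle $\alpha$, (7) reads

$$\dot\alpha=c_1\sin6\alpha+c_2\sin10\alpha.$$

By the Sturm–Hurwitz theorem, a nonzero trigonometric polynomial with no harmonic below the sixth changes sign at least twelve times per period. So either the angle never moves, or at least six angles are attracting. Only four angles are non-mixing. Every such rule thus fails on an interval of initial rotations.

## VI. Conclusion

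For any number of sign-symmetric sources, an elliptical pair is the only obstacle to local stability, and one algorithm covers all other cases. For diffuse sources, failure of identifiability is the only obstacle to global separation with high probability. The proof uses the overall gain, which BSS leaves undetermined, to schedule a sequence of operations within one fixed recursion. Practical bounds on the convergence time remain open.

## Appendix

### Proof of Lemma 2

By the converse Lyapunov theorem [17], the basin of $C_*$ carries a smooth function $V\ge0$ with compact sublevel sets that vanishes only at $C_*$. Its derivative along (7) is $-w$, with $w>0$ away from $C_*$.

Let $\tau$ be the first time $C_t$ leaves $\{V\le V(A)+1\}$. Since $H$ is bounded, for small $\mu$ all steps up to time $\tau$ stay in a fixed compact subset of the basin. For $t\le\tau$, Taylor's formula gives

$$V(C_t)=V(C_{t-1})-\mu_tw(C_{t-1})+\mu_t\xi_t+O(\mu_t^2),$$

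where the $\xi_t$ are uniformly bounded martingale differences. As $\sum\mu_t^2=O(\mu^2)$, the martingale maximal inequality yields $\Pr(\tau<\infty)=O(\mu^2)$.

On $\{\tau=\infty\}$, the series $\sum\mu_t\xi_t$ converges almost surely. Hence $\sum\mu_tw(C_{t-1})<\infty$ and $V(C_t)$ converges. Since $\sum\mu_t=\infty$, the limit is zero. ∎

### Proof of Lemma 3

The function $\ell(C)=n\,\mathsf E\log(|CS|/|S|)-\log|\det C|$ is finite and depends only on the shape. For symmetric traceless $X\ne0$, at $t=0$,

$$\frac d{dt}\ell(e^{tX}C)=-\langle T(C),X\rangle,\qquad \frac{d^2}{dt^2}\ell(e^{tX}C)=2n\,\mathsf E\big[|Xu|^2-(u^\intercal Xu)^2\big].$$

Because $P$ is diffuse, the second derivative is positive, and the first tends to $n\lambda_{\max}(X)>0$ as $t\to\infty$. Every shape is reached from $C$ along one of these curves. Convexity and compactness of $\{|X|=1\}$ now show that $\ell$, as a function of the shape, has compact sublevel sets and exactly one critical point, which is a nondegenerate minimum.

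Since $\ell(CD)=\ell(C)$, the minimizing shape is diagonal. Call it $\Delta_P^2$. Weak convergence of diffuse laws gives locally uniform convergence of $\ell$, and hence, by convexity, convergence of the minimizer.

Along $\dot C=T(C)C$ the determinant is constant, and the shape follows the gradient flow of $\ell$, with $\dot\ell=-|T|^2$. The shape therefore converges exponentially to the minimum. Thus $T(C(t))$ is integrable and $C(t)$ converges. ∎

### Proof of Lemma 4

Write $Q_0=Q_0(A)$. Suppose $M_j$ passes $Q_{j-1}$ to $Q_j$ for $j<k$, and $M_k$ captures $Q_{k-1}$. Let $\tilde C(t)\to Q_0$ be the solution of $\dot C=T(C)C$ starting at $A/|\det A|^{1/n}$. By the equivariance of $T$, the solution of (7) for $H_L$ is $C=e^\sigma O\tilde C$, where $O(0)=I$ and

$$\dot\sigma=1+\sum_j\mathsf E[b_j(e^{-jL}CS)],\qquad \dot O=\sum_j\mathsf E[W_j(e^{-jL}CS)]\,O.$$

The matrices $O\tilde C$ stay in a compact set independent of $L$. By (10), both $|\dot\sigma-1|$ and $|\dot O|$ are at most $\sum_j\rho(\sigma-jL)$, for a common function $\rho$.

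Fix $c$ such that $N\rho(\sigma)\le1/2$ for $|\sigma|\ge c$. On any time interval during which $\sigma$ stays at distance at least $c'\ge c$ from $L,\dots,NL$, we have $1/2\le\dot\sigma\le3/2$. On such an interval $O$ varies by at most

$$\beta(c')=2N\int_{|\sigma|\ge c'}\rho,\tag{11}$$

which tends to zero as $c'\to\infty$.

Let $t_j$ be the first time at which $\sigma=(j+\frac12)L$. We claim that, for $j<k$, the time $t_j$ is finite for large $L$ and $O(t_j)Q_0\to Q_j$ as $L\to\infty$. For $j=0$ this follows from (11). Also $t_0\to\infty$, so $\tilde C(t)\to Q_0$ uniformly over $t\ge t_0$.

Assume the claim for $j-1$, where $j\le k$. The trajectory reaches $\sigma=jL-c$ at a time $\tau$ with $\tau-t_{j-1}\to\infty$. The curves $t\mapsto e^{-jL}C(\tau+t)$ solve (7) for the functions $H_L(e^{jL}\cdot)$, which converge to $H_0-M_j$. By the Arzelà–Ascoli theorem, every subsequence of these curves has a locally uniform limit point, and this limit solves (9) for $M_j$.

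By (11), at negative times with $\sigma\le-c'$ the limit has its $Q$ within $\beta(c')$ of $Q_{j-1}$. It is therefore the incoming solution from $Q_{j-1}$ with $\sigma(0)=-c$. By uniqueness, the whole family converges to it.

If $j<k$, this solution reaches every level $c'$, and its $Q$ tends to $Q_j$. Apply (11) between the levels $jL+c'$ and $(j+\frac12)L$, then let $L\to\infty$ and $c'\to\infty$. This proves the claim for $j$.

If $j=k$, the limit enters the neighborhood given by Lemma 1 in finite time. So does the rescaled trajectory for large $L$, and it therefore converges to a stable non-mixing equilibrium. ∎

### Proof of Theorem 2

Clearly 2 implies 1. Let $\Gamma=\{C\in GL(n):CP=P\}$. An elliptical pair gives a nontrivial subgroup $\{e^{tX}\}\subset\Gamma$. Any equilibrium $C$ then lies on a curve of equilibria $Ce^{tX}$ and is not stable. So 1 implies 3. Assume 3 from now on.

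*Step 1: the Lie algebra of $\Gamma$ is zero.* The support of $P$ spans $\mathbb R^n$. Suppose $C_k\in\Gamma$, $|C_k|\to\infty$ and $C_k/|C_k|\to G$. Then $|C_kS|\to\infty$ on the event $GS\ne0$, which has positive probability. This contradicts $C_kP=P$. Hence $\Gamma$ is a bounded closed subgroup of $GL(n)$, and so is compact.

Let $X$ belong to its Lie algebra. So does $DXD$ for each $D=\mathrm{diag}(d_i)$. Averaging with weight $1$ isolates the diagonal of $X$. Averaging with weight $d_id_j$ isolates the two entries $X_{ij},X_{ji}$. Each of these parts generates a bounded group. The diagonal thus vanishes, and either $X_{ij}=X_{ji}=0$ or $X_{ij}X_{ji}<0$. The second case gives an elliptical pair, so $X=0$.

*Step 2: a function adapted to $P$.* We show that the $n^2+1$ functionals $\mathsf E[h(S)]$ and $\mathsf E[s_j\partial_ih(S)]$ on $C_c^\infty(\mathbb R^n_*)$ are linearly independent. Suppose

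$$\mathsf E[\nabla h(S)^\intercal XS]=c\,\mathsf E[h(S)]\quad\text{for all }h.$$

Applying this to $h(e^{tX}\cdot)$ gives $\mathsf E[h(e^{tX}S)]=e^{ct}\mathsf E[h(S)]$. Comparing total masses on $\mathbb R^n_*$ gives $c=0$. Then $e^{tX}\in\Gamma$, so $X=0$.

We can therefore choose $H$ with entries in $C_c^\infty(\mathbb R^n_*)$ such that

$$\mathsf E[H((I+X)S)]=X+o(|X|).$$

Each function $DH(Dz)D$ has the same property, and so does their average, which obeys (4). For this average, (7) linearizes at $I$ to $\dot X=-X$. After multiplication by a positive constant, we may assume $N_H\le1$.

*Step 3: one function for all $P$.* The functions in $C_c^\infty(\mathbb R^n_*)$ that obey (4) and have $N_H\le1$ form a separable set in the norm $\sup N_H$. Choose a sequence $H^{(j)}$ in this set with every tail dense. Choose $r_j$ so that $H^{(j)}(z/r_j)$ is supported in an annulus $a_j\le|z|\le a_j'$, with $a_j\le r_j\le a_j'$ and $a_{j+1}\ge(j+1)a_j'$. Put

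$$H_*(z)=\sum_jH^{(j)}(z/r_j).$$

This function is bounded and smooth, obeys (4), and does not depend on $P$. For the $H$ of Step 2, we have $H_*(r_j\cdot)\to H$ along a subsequence. By Lemma 1, some $H_*(r_j\cdot)$ has a stable non-mixing equilibrium $C$. Then $r_jC$ is such an equilibrium for $H_*$. ∎

### Proof of Theorem 3

If (b) holds, the estimator $B=\lim B_t$ gives (c).

Suppose (a) fails, so that $CP=P'$ with $C$ mixing. Draw a matrix $A'$ with i.i.d. Gaussian entries, and choose $(P,A'C)$ or $(P',A')$ with equal probability. Given $A'$, the observations have the same law in both cases. The matrices $BA'C$ and $BA'$ cannot both be non-mixing. Every estimator thus succeeds with probability at most $1/2$, and (c) fails.

It remains to derive (b) from (a). By inner regularity, choose a compact class $\mathcal K\subset\mathcal P$ of prior probability greater than $1-\epsilon$. Normalization preserves compactness, identifiability and the existence of a conditional density for $A$. We may therefore assume that the laws in $\mathcal K$ are normalized. Let $\mathcal G$ be the group of signed permutation matrices.

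**Step 1: the rotation to be imitated.** With the Frobenius metric, the cosets $Q\mathcal G$ form a compact connected Riemannian manifold. We use the following standard facts [18, Ch. 10]. The cut locus of a point is closed and has measure zero. From outside the cut locus, the minimizing geodesic to that point is unique, varies smoothly, and avoids the cut locus.

Let $\Omega$ be the set of $Q\in O(n)\setminus\mathcal G$ whose coset is not in the cut locus of the coset $\mathcal G$. It is open and has full Haar measure. For $Q\in\Omega$, write the minimizing geodesic from $Q\mathcal G$ to $\mathcal G$ as $e^{tU(Q)}Q\mathcal G$, $0\le t\le1$. The skew-symmetric matrix $U(Q)$ is smooth and nonzero on $\Omega$, and $U(Q\Pi)=U(Q)$ for $\Pi\in\mathcal G$. Solutions of

$$\dot Q=U(Q)Q\tag{12}$$

remain in $\Omega$, and their distance to $\mathcal G$ decays like $e^{-t}$.

For $P\in\mathcal K$ and $Q\in\Omega$, *the law $QP$ is not sign-symmetric.* If it were, each $Q^{-1}DQ$ would preserve $P$ and, by identifiability, belong to $\mathcal G$. Left multiplication by $D$ would then be an isometry fixing both cosets $Q\mathcal G$ and $\mathcal G$. It would fix the unique minimizing geodesic between them, giving $DU(Q)D=U(Q)$ for all $D$. A skew-symmetric matrix with this property is zero, a contradiction.

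**Step 2: approximating $U$ by modules.** For a module with $|b|\le1/2$, define

$$V_M(P,Q)=\int_{\mathbb R}\frac{\bar W(\sigma,Q)}{1+\bar b(\sigma,Q)}\,d\sigma.\tag{13}$$

The mean field is linear in $P$, but $V_M$ is not, because the module also changes the speed of the clock. We claim that, for every compact $\Omega_0\subset\Omega$, finite sums of functions (13) approximate $U(Q)$ uniformly on $Y=\mathcal K\times\Omega_0$.

For $y=(P,Q)\in Y$ and $h\in C_c^\infty(\mathbb R^n_*)$, write $\bar h(y,\sigma)=\mathsf E[h(e^\sigma QS)]$. This function is continuous, and $\int|\bar h|\,d\sigma$ is bounded uniformly in $y$. The laws of $\log|S|$ for $P\in\mathcal K$ form a tight family, so $\bar h\to0$ uniformly as $|\sigma|\to\infty$. Thus $\bar h$ extends continuously, with value zero at infinity, to the one-point compactification $Z$ of $Y\times\mathbb R$.

By Step 1, for each $y$ there is $F\in C_c^\infty(\mathbb R^n_*)$ with zero sign average and $\bar F(y,0)\ne0$. By compactness, finitely many such functions $F_1,\dots,F_p$ make

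$$w(y)=\sum_i\int\bar F_i(y,\sigma)^2\,d\sigma$$

positive on $Y$. The function $w$ is continuous, by the uniform bounds just noted. Define

$$G_i(y,\sigma)=U(Q)\,\bar F_i(y,\sigma)/w(y).$$

These functions are continuous on $Z$, and

$$\sum_i\int\bar F_i\,G_i\,d\sigma=U(Q).\tag{14}$$

Suppose two distinct points of $Z$ are not distinguished by any $\bar h$. Then neither is the point at infinity, and $e^\sigma QP=e^{\sigma'}Q'P'$. Identifiability gives $Q'^{-1}Q\in\mathcal G$, so $U(Q)=U(Q')$. A shift of the integration variable gives $w(y)=w(y')$. Hence each $G_i$ takes the same value at the two points. By the Stone–Weierstrass theorem, applied after identifying such points, the entries of $G_i$ are uniform limits of polynomials in the functions $\bar h$.

By polarization, these polynomials are linear combinations of powers $\bar h^k$ with $|h|\le1$. Moreover,

$$k!\,(-\bar h)^k=\frac{d^k}{d\lambda^k}\,\frac1{1+\lambda\bar h}\bigg|_{\lambda=0},$$

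and the corresponding difference quotients converge uniformly. So the $G_i$ are uniformly approximated by finite sums $\sum_lX_{il}/(1+\bar b_l)$. Here the $X_{il}$ are constant skew-symmetric matrices, and $b_l\in C_c^\infty(\mathbb R^n_*)$ with $|b_l|\le1/2$.

Put $W_l=\sum_iF_iX_{il}$. It has zero sign average, so $M_l=b_lI+W_l$ is a module. Substituting the approximation into (14) shows that $\sum_lV_{M_l}$ approximates $U$. This proves the claim.

**Step 3: steering lists.** For $\eta>0$, the module $b_lI+\eta W_l$ has $\dot\sigma\ge1/2$, so it passes every $Q$. By (10), the rotation changes by $O(\eta)$ during the passage, and the output is

$$Q+\eta V_{M_l}(P,Q)Q+O(\eta^2).$$

Also by (10), the $V_{M_l}$ are bounded and Lipschitz in $Q$. All these bounds are uniform in $P$ and $Q$.

One round through all $l$ is therefore an Euler step, with error $O(\eta^2)$, for the equation $\dot Q=\sum_lV_{M_l}(P,Q)Q$. As $\eta\to0$, a list of $\lceil\tau/\eta\rceil$ rounds approximates the time-$\tau$ flow of this equation uniformly.

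Exhaust $\Omega$ by increasing compact sets $\Omega_k$, $k\ge1$, and take $\tau=k$. Apply Step 2 with $\Omega_0$ a compact neighborhood in $\Omega$ of the trajectories of (12) that start in $\Omega_k$ and run for time $k$. By Gronwall's inequality, a sufficiently accurate approximation and a sufficiently small $\eta$ give a list $\mathcal S_k$ whose output is within $1/k$ of the time-$k$ flow of (12), uniformly on $\mathcal K\times\Omega_k$.

Consequently, *for every $P\in\mathcal K$ and $Q\in\Omega$, the distance from the output of $\mathcal S_k$ to $\mathcal G$ tends to zero.*

**Step 4: a stopping list.** We construct a list that captures every element of $\mathcal G$ for almost every $P\in\mathcal K$. System (9) for $(P,Q)$ is the same as for $(\Pi P,Q\Pi^{-1})$. In this step only, we therefore enlarge $\mathcal K$ to $\{\Pi P:\Pi\in\mathcal G,\ P\in\mathcal K\}$ and average the prior over $\mathcal G$. The class remains compact and identifiable, and it now suffices to capture $I$.

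Let $\iota(z)=(\log|z|,z/|z|)\in\mathbb R^{n+1}$, and let $\gamma(x)\propto e^{-2|x|^2}$ have unit $L^2$ norm. For a law $\nu$ on $\mathbb R^n_*$, put

$$m(\nu)=\int\gamma(\cdot-\iota(z))\,d\nu(z)\in L^2(\mathbb R^{n+1}).$$

The map $m$ is continuous and satisfies $0<\|m(\nu)\|\le1$. It is injective because the Fourier transform of $\gamma$ never vanishes. Scaling or rotating $\nu$ translates or rotates $m(\nu)$, and so preserves its norm.

For skew-symmetric $X$, let $\partial_X$ denote differentiation along the rotations $e^{tX}$ of the last $n$ coordinates. The norm $\|\partial_Xm(P')\|$ is continuous in $(P',X)$. It is positive for $P'\in\mathcal K$ and $X\ne0$, since otherwise all $e^{tX}$ would preserve $P'$. By compactness, $\|\partial_Xm(P')\|^2\ge\kappa|X|^2$ on $\mathcal K$ for some $\kappa>0$. Also $\|\partial_X^2m(P')\|\le\kappa'|X|^2$ for a constant $\kappa'$. Therefore

$$\frac{d^2}{dt^2}\langle m(e^{tX}\nu),m(P')\rangle\Big|_{t=0}=\langle m(\nu),\partial_X^2m(P')\rangle\le\big(-\kappa+\kappa'\|m(\nu)-m(P')\|\big)|X|^2.\tag{15}$$

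Choose $\delta>0$ with $3\sqrt\delta<\kappa/\kappa'$ and $3\delta<\min_{\mathcal K}\|m\|$. Take a finite $\delta$-net $m_j=m(P_j)$ of $m(\mathcal K)$, with $P_j\in\mathcal K$, ordered so that

$$\|m_1\|\ge\|m_2\|\ge\cdots.$$

This ordering will prevent a law from being stopped by a module that does not match it. Define

$$\psi_j(z)=\int e^{-|\iota(z)-\iota(s)|^2}\,dP_j(s),\qquad g_j(\sigma)=\mathsf E[\psi_j(e^\sigma S)]=\langle m(e^\sigma P),m_j\rangle.$$

Each $g_j$ is smooth and vanishes at $\pm\infty$. By Sard's theorem and Fubini's theorem, there is a number $\theta_j$ that is a regular value of $g_j$ for almost every $P$ and satisfies

$$0<\|m_j\|^2-3\delta\|m_j\|<\theta_j<\|m_j\|^2-2\delta\|m_j\|.$$

The stopping list consists of the functions

$$M_j(z)=-\frac{\psi_j(z)}{\theta_j}I+\nabla\psi_j(z)z^\intercal-z\nabla\psi_j(z)^\intercal.$$

They obey (4), because $\psi_j$ is even in each coordinate. They obey (5), because the Gaussian kernel and its derivatives have summable suprema over unit intervals of $\log|z|$, uniformly in $s$.

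By (4), $\bar W(\sigma,I)=0$ for all $\sigma$. The incoming solution from $I$ thus has $Q\equiv I$ and $\dot\sigma=1-g_j(\sigma)/\theta_j$. If $g_j<\theta_j$ everywhere, the module passes $I$ to $I$. Otherwise $\sigma$ converges to the smallest root $\sigma_*$ of $g_j=\theta_j$. For almost every $P$, we have $g_j'(\sigma_*)>0$.

Given such a $P$, choose $l$ with $\|m(P)-m_l\|\le\delta$. Then $g_l(0)\ge\|m_l\|^2-\delta\|m_l\|>\theta_l$. The first module that stops the clock therefore has an index $j\le l$. The ordering gives $\|m(P)\|\le\|m_j\|+\delta$, and so

$$\|m(e^{\sigma_*}P)-m_j\|^2=\|m(P)\|^2+\|m_j\|^2-2\theta_j\le8\delta\|m_j\|+\delta^2\le9\delta.$$

By (15), the function $Q\mapsto\mathsf E[\psi_j(e^{\sigma_*}QS)]$ has negative definite Hessian at $I$. The field $\bar WQ$ is twice the gradient of this function on $O(n)$. Since $\partial_\sigma\bar W(\sigma,I)=0$, the linearization of (9) at $(\sigma_*,I)$ is block triangular. Its diagonal blocks are $-g_j'(\sigma_*)/\theta_j$ and twice that Hessian. The equilibrium is thus stable, and $I$ is captured.

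**Step 5: assembly.** Lebesgue measure on matrices is invariant under $A\mapsto OA$. By (8) and Fubini's theorem, for each $P$ we have $Q_0(A)\in\Omega$ for almost every $A$.

Capture is an open condition. So, for almost every $P\in\mathcal K$, the stopping list captures a neighborhood of $\mathcal G$. By Step 3, for almost every $(P,A)$ with $P\in\mathcal K$, the list $\mathcal S_k$ followed by the stopping list captures $Q_0(A)$ for all large $k$. For each such $k$, Lemma 4 shows that the corresponding function (6), denoted $H_{k,L}$, solves $(P,A)$ for all large $L$.

Take $\chi\in C_c^\infty(\mathbb R)$ equal to one near zero, and put

$$H_{k,L,R}(z)=\chi(R^{-1}\log|z|)\,H_{k,L}(z).$$

This function is admissible, belongs to $C_c^\infty(\mathbb R^n_*)$, and converges to $H_{k,L}$ as $R\to\infty$. By Lemma 1, it also solves $(P,A)$ for all large $R$.

The set of pairs solved by a given function is open by Lemma 1, and hence measurable. Three applications of Fatou's lemma give

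$$\liminf_{k}\ \liminf_{L}\ \liminf_{R}\ \Pr\big(H_{k,L,R}\text{ solves }(P,A)\big)\ \ge\ \Pr(P\in\mathcal K)>1-\epsilon.$$

Some fixed triple $(k,L,R)$ therefore gives the first assertion of (b). The second follows from Lemma 2 and Fatou's lemma as $\mu\to0$. ∎
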